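# The Limits of Model-Independent Translation for Multi-Valued Strategic Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking of multi-valued ATL\* can be reduced to classical model checking by cutting the model at each join-irreducible truth value. Jamroga, Konikowska, Kurpiewski and Penczek proved this for formulas without implication, and showed that it fails for the full language. We determine how far the reduction extends over a fixed finite distributive lattice in which every value has a name. First, we characterize, up to equivalence, the formulas for which it is correct in all models. We then ask whether finitely many connectives generate these formulas, where a connective must commute with the cuts and be recognizable by Büchi automata on models without choice. The answer is positive exactly for Boolean lattices. Over any other lattice, the obstruction appears already in the ATL fragment, and some such formulas of the full logic with $s$ distinct subformulas require a connective with $2^{\Omega(s)}$ states. This is optimal up to the constant in the exponent. As a by-product, Lyndon's positivity theorem fails for CTL and ATL, and no finite set of monotone $\omega$-regular connectives restores it for these logics or for LTL.

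## 1. Introduction

The logics ATL and ATL\* [2] describe what coalitions of agents can enforce. Jamroga et al. [11] introduced a variant, mv-ATL$^*_\to$, whose formulas take values in a finite lattice. Its implication $\varphi\to\psi$ tests whether the value of $\varphi$ is below or equal to the value of $\psi$.

Their main verification method is a translation. For every join-irreducible value $\ell$, one replaces each truth value by the answer to the question "is it at least $\ell$?", and checks the formula classically. Over distributive lattices this is correct for all formulas without implication. It is incorrect for some formulas with implication.

### 1.1. Model-independent translation: How far does it reach?

Call a formula *translatable* if the method is correct for it in every model. Such a formula can be given directly to a classical model checker. For the remaining formulas, [11] offers model-dependent conditions and a recursive procedure that evaluates subformulas in all states.

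The correctness proof in [11] is an induction, based on the fact that every connective other than implication commutes with the cuts. This suggests a way to improve the result: find more connectives with that property, and add them to the language until every translatable formula can be expressed.

We show that, for finite-state connectives, this can be completed in finitely many steps only over Boolean lattices. In particular, it cannot be completed over the three-element chain, or over the lattice of the drone case study in [11]. Over these lattices, some translatable formulas cannot be built from translatable connectives whose definitions are much smaller than the formulas themselves.

### 1.2. Contribution and structure of the paper

Throughout, the lattice is finite and distributive, and all its elements are available as constants. The size of a formula is its number of distinct subformulas. The results are as follows.

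1. We characterize the translatable formulas up to equivalence (Theorem 3.2).
2. We study their generation by connectives that commute with the cuts and are finite-state on linear models. This covers every connective defined by a translatable formula.
   - (a) Finitely many connectives suffice if and only if the lattice is Boolean. The same holds for the ATL fragment (Theorem 5.4).
   - (b) Over a fixed non-Boolean lattice, some translatable mv-ATL$^*_\to$ formulas of size $s$ need a connective with $2^{\Omega(s)}$ states, while $2^{O(s)}$ states always suffice (Theorem 5.5).
3. We deduce that no finite set of monotone finite-state connectives generates all monotone formulas of classical CTL, or of LTL (Corollary 5.6).

Section 2 recalls the logic. Section 3 gives the characterization and reduces the generation problem to a question about words. Section 4 constructs the hard specifications, and Section 5 proves the lower bound. Section 6 concludes.

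### 1.3. Related work

Translations from multi-valued to classical model checking were developed for CTL\* [12] and the $\mu$-calculus [4, 9], and extended to strategic operators in [11]. The impossibility results in [11, Sections 5.2–5.3] concern the language as a whole. They do not describe the part of it that can be translated.

Our question is related to Lyndon's theorem [14], which says that monotone first-order properties have positive definitions. The theorem fails on finite structures [1] and holds for the modal $\mu$-calculus [6]. Dvorkin [8] gives recent positive and negative results for modal logics.

The closest work is by Kuperberg [13], who found a monotone first-order language of finite words with no positive first-order definition. Iosti, Kuperberg and Moreau [10] proved that positive first-order logic and positive LTL coincide, and refined the example. Thus, the failure of Lyndon's theorem for LTL, and with it for CTL\* and ATL\*, is essentially known. We borrow two ideas from [13]: superimposing two sequences over a cyclically ordered three-letter alphabet, and accepting every word that contains an overfull position. To our knowledge, the failure for CTL and ATL, the impossibility of a finite repair, and the exponential bound are new.

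Rabinovich and Maoz [16] proved that CTL\* has no finite base of state modalities. Their obstruction comes from branching. We admit path connectives as well, and our obstruction occurs on linear models. Finally, we use automata as connectives in the manner of [17], and the bound on the Sperner capacity of the cyclic triangle [5], with the proof of Blokhuis [3].

## 2. Multi-valued strategic logic and its translation

We begin with the notions of [11] that will be needed.

### 2.1. Truth values

Fix a finite distributive lattice $L$ with bounds $\bot\ne\top$, and let $J$ be its set of join-irreducible elements. For $\ell\in J$, the *threshold function* $f_\ell$ maps $x$ to $\top$ if $x\ge\ell$, and to $\bot$ otherwise. We use three standard facts [7]. Each $f_\ell$ preserves meets and joins. An element is determined by its images under all the $f_\ell$. Lastly, $L$ is Boolean if and only if no two distinct elements of $J$ are comparable.

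### 2.2. Syntax and semantics

Fix a finite set of agents. A *frame* $F$ has finitely many states, a finite nonempty set of actions for each agent in each state, and a deterministic transition function on joint actions. A *model* $M=(F,V)$ assigns a value $V(p,q)\in L$ to each proposition $p$ and state $q$. The state and path formulas of mv-ATL$^*_\to$ are

$$\varphi::=c\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma\mid[\![A]\!]\gamma,$$
$$\gamma::=\varphi\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid \mathrm X\gamma\mid\gamma\,\mathrm U\,\gamma\mid\gamma\,\mathrm W\,\gamma,$$

where $c\in L$ and $A$ is a coalition. In mv-ATL$_\to$, each strategic modality is followed by a single temporal operator applied to state formulas. By a formula we mean a state formula, unless stated otherwise.

We write $[\varphi]_{M,q}$ for the value of $\varphi$ at $q$. Conjunction and disjunction denote meet and join. The value of $\varphi\to\psi$ is $\top$ if $[\varphi]_{M,q}\le[\psi]_{M,q}$, and $\bot$ otherwise. On a path $\lambda$, a state formula is evaluated in the first state, $\mathrm X$ passes to the next suffix, and

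$$[\gamma_1\mathrm U\gamma_2]_\lambda=\bigsqcup_{i\ge0}\Big([\gamma_2]_{\lambda[i..]}\sqcap\mathop{\sqcap}_{j<i}[\gamma_1]_{\lambda[j..]}\Big).$$

For $\gamma_1\mathrm W\gamma_2$, this value is joined with the meet of all $[\gamma_1]_{\lambda[i..]}$. The value of $\langle\!\langle A\rangle\!\rangle\gamma$ is the join, over the strategies of $A$, of the meet of the values of $\gamma$ on their outcomes. The modality $[\![A]\!]$ is dual.

We take strategies with perfect information and recall, although no argument depends on this choice. The operators $\mathrm F,\mathrm G$ are defined as usual, and $\mathrm A=\langle\!\langle\emptyset\rangle\!\rangle$, $\mathrm E=[\![\emptyset]\!]$. Over two values we obtain classical ATL\*, and ATL contains CTL.

### 2.3. Translatable formulas

For $\ell\in J$, let $M_\ell=(F,f_\ell\circ V)$. Let $\varphi^\ell$ be the classical formula obtained from $\varphi$ by replacing each constant $c$ with $f_\ell(c)$ and reading $\to$ as material implication.

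**Definition 2.1.** A formula $\varphi$ is *translatable* if, for all models $M$, states $q$ and $\ell\in J$,
$$[\varphi]_{M,q}\ge\ell\quad\text{iff}\quad M_\ell,q\models\varphi^\ell .$$

This is the translation condition of [11] for the threshold functions. By [11, Theorem 5.4], every formula without implication is translatable.

**Example 2.2.** Let $L$ be the chain $\bot<u<\top$. The formula $u\wedge(p\to\bot)$ is translatable, with readings $\neg p$ at $u$ and *false* at $\top$. Hence translatable formulas need not be monotone.

The formula $\top\to p$ is not translatable. If $p$ has value $u$, then the formula has value $\bot$, yet it holds in $M_u$. This shows that the last corollary of [11, Section 5.4], on implications with $\top$ or $\bot$ on one side, does not hold as stated. We do not use it.

## 3. What can be translated

A translatable formula is determined, up to equivalence, by its classical readings. We first describe the families of readings that occur.

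### 3.1. A characterization

For classical valuations on a frame, write $V'\le V$ if every proposition true at a state under $V'$ is true there under $V$.

**Definition 3.1.** A family $(\psi_\ell)_{\ell\in J}$ of ATL\* formulas is *coherent* if, whenever $\ell<\ell'$ and $V'\le V$,
$$(F,V'),q\models\psi_{\ell'}\quad\text{implies}\quad(F,V),q\models\psi_\ell .$$
A single formula is *monotone* if its truth is preserved when $V'$ is replaced by any $V\ge V'$.

**Theorem 3.2.** There is a translatable $\varphi$ with $\varphi^\ell\equiv\psi_\ell$ for all $\ell\in J$ if and only if $(\psi_\ell)_{\ell\in J}$ is coherent. In that case, $\varphi$ can be chosen of size linear in the total size of the $\psi_\ell$, and in mv-ATL$_\to$ if they all belong to ATL.

*Proof.* Let $\varphi$ be translatable, $\ell<\ell'$ and $V'\le V$. Define a model $M$ by giving a proposition the value $\ell'$ where $V'$ makes it true, $\ell$ where only $V$ does, and $\bot$ elsewhere. Then $M_{\ell'}=(F,V')$ and $M_\ell=(F,V)$. Since $[\varphi]_{M,q}\ge\ell'$ implies $[\varphi]_{M,q}\ge\ell$, the readings of $\varphi$ are coherent.

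Conversely, take a coherent family and put each $\psi_\ell$ in negation normal form. This multiplies the number of distinct subformulas by at most a constant. Obtain $\tilde\psi_\ell$ by replacing the literals $p$ and $\neg p$ with $\ell\to p$ and $(\ell\to p)\to\bot$, respectively. The value of $\tilde\psi_\ell$ is $\top$ where $\psi_\ell$ holds in $M_\ell$, and $\bot$ elsewhere. Put
$$\varphi=\bigvee_{\ell\in J}(\ell\wedge\tilde\psi_\ell).$$
For $k\in J$, we have $[\varphi]_{M,q}\ge k$ iff $M_\ell,q\models\psi_\ell$ for some $\ell\ge k$. For such $\ell$, the valuation of $M_\ell$ is below that of $M_k$. By coherence, the condition is therefore equivalent to $M_k,q\models\psi_k$. Moreover, $\varphi^k\equiv\bigvee_{\ell\ge k}\psi_\ell\equiv\psi_k$, again by coherence. ∎

If $\psi$ is monotone, then the constant family $\psi_\ell=\psi$ is coherent. We call the resulting translatable formula the *lift* of $\psi$.

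### 3.2. Adding connectives

We regard state formulas as functions on paths that depend only on the first state.

**Definition 3.3.** An $r$-ary *connective* $o$ assigns, to every frame and all functions $g_1,\dots,g_r$ from its paths to $L$, another such function $o(g_1,\dots,g_r)$. It may require some arguments to depend only on the first state. It is *translatable* if for every $\ell\in J$ there is a two-valued connective $o^\ell$ with
$$f_\ell\circ o(g_1,\dots,g_r)=o^\ell(f_\ell\circ g_1,\dots,f_\ell\circ g_r).$$
A set of connectives *generates* $\varphi$ if some expression built from propositions with these connectives has the same value as $\varphi$ in every model.

The displayed identity is what the induction in [11] needs at each step.

A frame is *linear* if every agent has one action in every state. Each state then starts a unique path. Along that path, two-valued arguments spell an ultimately periodic word over $\{0,1\}^r$, which we call the *argument word*. Any finitely many ultimately periodic words can be realized on a common linear frame.

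**Definition 3.4.** A two-valued connective *has $k$ states* if there is a nondeterministic Büchi automaton with at most $k$ states that, on every linear frame, accepts the argument word exactly when the connective is true. A translatable connective $o$ has $k$ states if every $o^\ell$ does. A connective is *finite-state* if it has $k$ states for some $k$.

The *standard connectives* are the constants, $\wedge,\vee,\mathrm X,\mathrm U,\mathrm W$ and the strategic modalities. They are translatable and have three states.

Furthermore, every translatable formula of size $s$ defines a translatable connective, by substitution for its propositions. On linear frames the strategic modalities have no effect, so its readings are LTL formulas of size $O(s)$. These have Büchi automata with $2^{O(s)}$ states [17]. Hence the connective has $2^{O(s)}$ states.

**Proposition 3.5.** If $L$ is Boolean, then the standard connectives and the complement of $L$ generate all translatable formulas.

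*Proof.* The complement $\sim$ satisfies $f_\ell({\sim}x)=\neg f_\ell(x)$, so it is translatable and finite-state. Given a translatable $\varphi$, let $E_\ell$ be the negation normal form of $\varphi^\ell$, with $\sim$ in place of $\neg$. Distinct elements of $J$ are incomparable. Therefore $\bigvee_\ell(\ell\wedge E_\ell)$ has value at least $k\in J$ exactly where $\varphi^k$ holds in $M_k$. The same is true of $\varphi$, so their values agree. ∎

### 3.3. From translatable connectives to monotone automata

Over a non-Boolean lattice, translatable connectives can still be non-monotone, as Example 2.2 shows. We now prove that this does not help in expressing lifts.

Order words pointwise. A Büchi automaton over $\{0,1\}^r$ is *monotone* if a transition enabled by a letter is enabled by all larger letters. *Positive expressions* are built from propositions by monotone automata. The expression $\mathcal A(\theta_1,\dots,\theta_r)$ holds at position $i$ of a word if $\mathcal A$ accepts the sequence of truth vectors of $\theta_1,\dots,\theta_r$ at positions $i,i+1,\dots$.

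For a Büchi automaton $\mathcal A$, let $\mathcal A^\uparrow$ be the monotone automaton on the same states obtained by enabling each transition on all larger letters. We have:

$(\star)$ If $\mathcal A^\uparrow$ accepts an ultimately periodic word $v$, then $\mathcal A$ accepts an ultimately periodic word $v'\le v$.

Indeed, the words below $v$ accepted by $\mathcal A$ form a nonempty $\omega$-regular language.

**Lemma 3.6.** Let $L$ be non-Boolean and let $\psi$ be a monotone ATL\* formula. Suppose that translatable connectives with $k$ states generate the lift of $\psi$. Then some positive expression, whose automata have at most $k$ states, agrees with $\psi$ on all ultimately periodic words.

*Proof.* Choose $\ell<\ell'$ in $J$. For a connective $o$, let $\mathcal A_o$ and $\mathcal B_o$ be automata with at most $k$ states for $o^{\ell'}$ and $o^\ell$, respectively.

Suppose that $v'\le v$ are ultimately periodic and $\mathcal A_o$ accepts $v'$. On a common linear frame, give each argument the value $\ell'$ where $v'$ has a 1, the value $\ell$ where only $v$ has a 1, and $\bot$ elsewhere. The value of $o$ is then at least $\ell'$, hence at least $\ell$. So $\mathcal B_o$ accepts $v$. By $(\star)$, every ultimately periodic word accepted by $\mathcal A_o^\uparrow$ is accepted by $\mathcal B_o$.

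For an expression $E$, obtain $\hat E$ by replacing each $o$ with $\mathcal A_o^\uparrow$. Consider a linear model whose propositions take only the values $\bot,\top$. We claim that, at every state,
$$f_{\ell'}([E])\le[\hat E]\le f_\ell([E]).$$
This is clear for propositions. For $E=o(E_1,\dots,E_r)$, induction gives $v'\le\hat v\le v$ for the three corresponding argument words. If $\mathcal A_o$ accepts $v'$, then $\mathcal A_o^\uparrow$ accepts $\hat v$. If $\mathcal A_o^\uparrow$ accepts $\hat v$, then it accepts $v$, and so does $\mathcal B_o$. This proves the claim.

If $E$ is equivalent to the lift of $\psi$, both outer terms equal the truth value of $\psi$. ∎

## 4. Two hard specifications

We now construct two families of monotone formulas. The first belongs to ATL, and the second has linear size. Both solve the same separation problem on words.

### 4.1. Tracks and their logs

Fix $m\ge2$ and put
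$$n=2m,\qquad\Sigma=\mathbb Z_3^m,\qquad D=\{0,1\}^m\setminus\{0^m\}\subseteq\Sigma .$$
Words $X,Y\in\Sigma^*$, in this order, are *parallel* if they have equal length and each letter of $Y$ minus the corresponding letter of $X$ belongs to $D$. We also read words over $\Sigma$ as words over $\mathbb Z_3$, divided into blocks of length $m$. Positions always count symbols of $\mathbb Z_3$.

A *track* is a sequence $x\in\mathbb Z_3^\omega$. Its *window* at position $i$ is $x[i]=x_i\dots x_{i+n}$. A *coding* $\kappa$ assigns a finite set of propositions to each element of $\mathbb Z_3^{n+1}$. The *log* of $x$ is the word $\langle x\rangle$ whose $i$th letter is $\kappa(x[i])$.

**Definition 4.1.** A *handover* $(x,y,t)$ consists of two ultimately periodic tracks and a positive multiple $t$ of $m$, such that:

- $x$ begins with $0^{3m}$ and $y$ begins with $1^{3m}$;
- the prefixes of $x$ and $y$ of length $t+3m$ are parallel.

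Its log $\langle x,y,t\rangle$ has the letter $\kappa(x[i])\cup\kappa(y[i])$ at positions $i<t$, and $\kappa(y[i])$ at positions $i\ge t$. A formula *detects handovers* if, for every handover, it is true on $\langle x\rangle$ and false on $\langle x,y,t\rangle$.

Within the first $t+3m$ positions of a handover, any $n$ consecutive positions include a whole block. They therefore include a position where $x$ and $y$ differ.

**Example 4.2 (Drones sharing a log).** A track describes a drone flying over three zones arranged in a ring. In a handover, two drones write to the same log. The second is in the same zone as the first or one zone ahead, and it is ahead at least once per block. At time $t$, the first drone stops reporting. A formula that detects handovers must notice that the surviving drone is not the one that started in zone 0.

### 4.2. A specification in ATL

Take a proposition $p_w$ for every $w\in\mathbb Z_3^{n+1}$, and let $\kappa(w)=\{p_w\}$. We say that a state *carries* $w$ if it satisfies $p_w$.

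Let $\operatorname{src}(w)$ and $\operatorname{tgt}(w)$ be the first and the last $n$ symbols of $w$. A window $v$ *continues* $w$ if $\operatorname{src}(v)=\operatorname{tgt}(w)$. On $\mathbb Z_3^n$, write $u\prec u'$ if $u'-u$ is a nonzero vector in $\{0,1\}^n$. This relation is asymmetric. For windows, write $w\prec w'$ if $\operatorname{src}(w)\prec\operatorname{src}(w')$ and $\operatorname{tgt}(w)\prec\operatorname{tgt}(w')$.

A state is *overfull* if it carries at least three windows, or two distinct windows unrelated by $\prec$. At a state carrying exactly two windows $w\prec w'$, we call $w$ *lower* and $w'$ *upper*.

Call a selection of carried windows at each state *closed* if, whenever $w$ is selected at $q$, every successor of $q$ has a selected continuation of $w$. The union of all closed selections is closed. Its members are the *live* windows.

**Proposition 4.3.** Some CTL formula $\chi_m$ holds at $q$ if and only if an overfull state is reachable from $q$, or $0^{n+1}$ is live at $q$. It is monotone and detects handovers.

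*Proof.* We use the following abbreviations. All of them are CTL formulas, since there are finitely many windows.

- $\mathit{over}$: the state is overfull.
- $\mathit{dies}^-$: the state has a lower window, and some successor carries no continuation of it. The formula $\mathit{dies}^+$ says the same of the upper window.
- $\mathit{quiet}$: the state has a lower and an upper window, and neither $\mathit{dies}^-$ nor $\mathit{dies}^+$ holds.
- $\mathit{doom}^\pm=\mathrm E(\mathit{quiet}\ \mathrm U\ \mathit{dies}^\pm)$.
- $\mathit{keep}_w$: the state carries $w$; if $w$ is lower then $\neg\mathit{doom}^-$; and if $w$ is upper then $\neg\mathit{doom}^+$.

Put
$$\chi_m=\mathrm{EF}\,\mathit{over}\ \vee\ \Big(\mathit{keep}_{0^{n+1}}\wedge\mathrm{AG}\bigwedge_w\big(\mathit{keep}_w\to\mathrm{AX}\bigvee_{v\text{ continues }w}\mathit{keep}_v\big)\Big).$$
Assume that no overfull state is reachable from $q$, and restrict attention to the reachable states. If the second disjunct holds, the kept windows form a closed selection. So $0^{n+1}$ is live at $q$.

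Conversely, suppose that $0^{n+1}$ is live at $q$. Then every reachable state has a live window. It suffices to show that the kept windows are exactly the live ones.

Consider a quiet state with windows $w\prec w'$. Each successor carries continuations of both, and their sources satisfy $\operatorname{tgt}(w)\prec\operatorname{tgt}(w')$. The successor is not overfull. By asymmetry, its lower window is the only continuation of $w$, and its upper window is the only continuation of $w'$. Going backwards along a witnessing path, we see that $\mathit{doom}^-$ implies that the lower window is not live. The same holds for $\mathit{doom}^+$ and the upper window. Thus every live window is kept.

If a state has one kept window, that window is therefore live. If it has two, then neither $\mathit{doom}^-$ nor $\mathit{doom}^+$ holds there. By induction along paths, all states reachable from it are quiet. Their carried windows form a closed selection, so both kept windows are live. This proves the first assertion.

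Enlarging a valuation preserves overfull states and closed selections. Hence $\chi_m$ is monotone.

Finally, take a handover. In $\langle x\rangle$, every carried window is live, including $x[0]=0^{n+1}$. In $\langle x,y,t\rangle$, we have $x[i]\prec y[i]$ for $i<t$, so no position is overfull. Moreover, $y[i+1]$ does not continue $x[i]$ for any $i<t$. If $x[0]$ were live, then $x[t-1]$ would be live at position $t-1$. But it has no continuation at position $t$. ∎

### 4.3. A small specification in ATL\*

The formula $\chi_m$ uses exponentially many propositions. For a tight bound, we use a smaller coding. Take propositions $\mathsf{at}_b$ and $\mathsf{go}_{j,b,c}$, for $b,c\in\mathbb Z_3$ and $1\le j\le n$, and let
$$\kappa(z_0\dots z_n)=\{\mathsf{at}_{z_0}\}\cup\{\mathsf{go}_{j,z_0,z_j}:1\le j\le n\}.$$
A position is now *overfull* if it satisfies
$$\mathit{over}=\bigwedge_b\mathsf{at}_b\ \vee\ \bigvee_{j,b,c}\Big(\mathsf{at}_b\wedge\mathsf{at}_{b+1}\wedge\mathrm X^j\mathsf{at}_c\wedge\mathrm X^j\mathsf{at}_{c+1}\wedge(\mathsf{go}_{j,b,c+1}\vee\mathsf{go}_{j,b+1,c})\Big).$$

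**Proposition 4.4.** Some LTL formula $\gamma_m$ of size $O(m)$ holds on a word $w$ if and only if $w$ has an overfull position, or $\langle z\rangle\le w$ for some track $z$ with $z_0=0$. The formula $\mathrm A\gamma_m$ is monotone and detects handovers.

*Proof.* For a sign $\sigma\in\{-,+\}$, define
$$\mathit{val}^-_b=\mathsf{at}_b\wedge\neg\mathsf{at}_{b-1},\qquad\mathit{val}^+_b=\mathsf{at}_b\wedge\neg\mathsf{at}_{b+1},$$
$$\mathit{ok}^\sigma=\bigwedge_{j=1}^n\bigvee_{b,c}\big(\mathit{val}^\sigma_b\wedge\mathrm X^j\mathit{val}^\sigma_c\wedge\mathsf{go}_{j,b,c}\big),$$
$$\mathit{amb}=\bigvee_b(\mathsf{at}_b\wedge\mathsf{at}_{b+1}),\qquad\mathit{tie}=\bigvee_{j=1}^n\mathrm X^j\mathit{amb},\qquad\mathit{fail}^\sigma=\mathit{tie}\ \mathrm U\ \neg\mathit{ok}^\sigma,$$
$$\gamma_m=\mathrm F\,\mathit{over}\ \vee\ \Big(\mathrm G\neg(\mathit{fail}^-\wedge\mathit{fail}^+)\wedge\bigvee_\sigma(\mathit{val}^\sigma_0\wedge\neg\mathit{fail}^\sigma)\Big).$$
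The powers of $\mathrm X$ are applied to a bounded number of formulas. So $\gamma_m$ has $O(m)$ distinct subformulas.

Let $w$ have no overfull position. Call a position *ambiguous* if it satisfies $\mathit{amb}$. If some $\mathsf{at}_b$ holds at $i$, let $z_i^\sigma$ be the unique $b$ for which $\mathit{val}_b^\sigma$ holds there. Then $z_i^+=z_i^-+1$ at ambiguous positions, and $z_i^+=z_i^-$ at the others.

Divide the positions into intervals, called *stretches*, placing $i$ and $i+1$ together exactly when $\mathit{tie}$ holds at $i$. The formula $\mathit{fail}^\sigma$ says that $\mathit{ok}^\sigma$ is false now or later in the current stretch.

Suppose that $\langle z\rangle\le w$ and $z_0=0$. Each ambiguous position $i$ has a unique sign $\sigma$ with $z_i=z_i^\sigma$. Ambiguous positions at distance at most $n$ have the same sign, since otherwise the earlier one would be overfull. Thus, on each interval $[i,i+n]$, the track $z$ agrees with $z^-$ or with $z^+$. If $\mathit{tie}$ holds at $i$, the intervals starting at $i$ and $i+1$ share an ambiguous position, and so have the same sign. Each stretch therefore has a sign $\sigma$ such that $z$ agrees with $z^\sigma$ on all these intervals starting in it. Then $\mathit{ok}^\sigma$ holds throughout the stretch, and the second disjunct of $\gamma_m$ follows.

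Conversely, suppose that the second disjunct holds. For each stretch, choose a sign $\sigma$ for which $\mathit{fail}^\sigma$ is false at its first position. For the first stretch, also require $\mathit{val}_0^\sigma$ at position 0. Let $\sigma(i)$ be the sign chosen for the stretch containing $i$. Then $\mathit{ok}^{\sigma(i)}$ holds at $i$, so $z_i=z_i^{\sigma(i)}$ is defined, and $z_0=0$.

For $1\le j\le n$ we have $z_{i+j}=z_{i+j}^{\sigma(i)}$. This is immediate if $i+j$ is not ambiguous. Otherwise, $\mathit{tie}$ holds at $i,\dots,i+j-1$, so $\sigma(i+j)=\sigma(i)$. Now $\mathit{ok}^{\sigma(i)}$ gives $\kappa(z[i])\subseteq w_i$. This proves the first assertion. Both conditions in it are preserved when $w$ grows, so $\gamma_m$ and $\mathrm A\gamma_m$ are monotone.

Take a handover. Clearly $\langle x\rangle\models\gamma_m$. In $\langle x,y,t\rangle$, at most two of the $\mathsf{at}_b$ hold at any position. If $i$ and $i+j$ are ambiguous, the only propositions $\mathsf{go}_{j,\cdot,\cdot}$ true at $i$ are $\mathsf{go}_{j,x_i,x_{i+j}}$ and $\mathsf{go}_{j,x_i+1,x_{i+j}+1}$. Hence no position is overfull.

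Suppose that $\langle z\rangle\le\langle x,y,t\rangle$ and $z_0=0$. If $i<t$ and $z_i=x_i\ne y_i$, the propositions $\mathsf{go}$ at $i$ force $z[i]=x[i]$. Some position $i'$ in $[i+1,i+n]$ then again satisfies $z_{i'}=x_{i'}\ne y_{i'}$. Starting from $i=0$, we reach such a position $i'\ge t$. But $\mathsf{at}_{z_{i'}}$ is false there, a contradiction. ∎

## 5. Generating the translatable formulas: Impossibility result

We show that positive expressions with small automata cannot detect handovers. The idea is to let each automaton follow a run on the first track, and switch to the second track at a moment when its state is suitable for both. The first lemma finds such moments. The second allows us to arrange them for all subexpressions within one pair of tracks.

### 5.1. Finding a place to switch

The following is a consequence of the Sperner capacity bound of [5]. We include the polynomial argument of [3].

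**Lemma 5.1.** Let $|Q|<(3/2)^m$, and let $S(a)\subseteq Q$ for each $a\in\Sigma$. Then some $a\in\Sigma$ satisfies
$$S(a)\subseteq\bigcup_{d\in D}S(a+d).$$

*Proof.* For $q\in Q$, let $Z_q$ consist of all $a$ with $q\in S(a)$ and $q\notin S(a+d)$ for every $d\in D$. If $a,b\in Z_q$ are distinct, then $b-a\notin\{0,1\}^m$, so $b_i-a_i=2$ for some $i$. The polynomial
$$P_a(z)=\prod_{i=1}^m(z_i-a_i-2)$$
over $\mathbb Z_3$ is thus nonzero at $a$ and zero on the rest of $Z_q$. These polynomials, for $a\in Z_q$, are linearly independent and multilinear. Hence $|Z_q|\le2^m$. Since $|Q|\,2^m<3^m$, some $a$ belongs to no $Z_q$. ∎

### 5.2. Parallel words with prescribed effects

The behaviour of an expression on a suffix will be recorded by a finite monoid. We need to control it on both tracks while keeping them parallel.

**Lemma 5.2.** Let $h:\Sigma^*\to\mathbb M$ be a morphism onto a finite monoid. There are elements $\tau_a\in\mathbb M$, for $a\in\Sigma$, with the following property. For all $a,b\in\Sigma$ and $d\in D$, there are parallel words $X,Y$ of at least three blocks such that
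$$h(X)\,\tau_b=\tau_a,\qquad h(Y)\,\tau_c=\tau_{a+d}\quad\text{for every }c\in\Sigma .$$

*Proof.* Let $K$ be the minimal ideal of $\mathbb M$, and choose $N\ge1$ such that all $N$th powers are idempotent. For $s\in K$ and $g\in\mathbb M$, the idempotent $(gs)^N$ generates the same left ideal as $s$ (see, e.g., [15]). Consequently,
$$s(gs)^N=s.\tag{1}$$
The identity also holds componentwise in $\mathbb M^2$, for $s\in K^2$.

Let $\mathit{Par}\subseteq\mathit{Eq}\subseteq\mathbb M^2$ be the submonoids of pairs $(h(X),h(Y))$ with $X,Y$ parallel and of equal length, respectively. Note that $\mathit{Eq}$ contains all diagonal pairs.

Write $W+a$ for the word obtained by adding $a$ to every letter of $W$. Choose a nonempty $W_0$ with $h(W_0)\in K$, and let $W$ be a concatenation of all the words $W_0-a$, for $a\in\Sigma$. Each $W+a$ has $W_0$ as a factor, so $w_a=h(W+a)$ belongs to $K$. Also, $(w_a,w_{a+d})\in\mathit{Par}$ for $d\in D$. Put
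$$\varepsilon=(e,e')=(w_{0^m},w_{1^m})^N\in\mathit{Par}\cap K^2 .$$

*Step 1: $\varepsilon\,\mathit{Eq}\,\varepsilon\subseteq\mathit{Par}$.* By (1), $\varepsilon\,\mathbb M^2\varepsilon$ is a group with identity $\varepsilon$. Its subset $G=\varepsilon\,\mathit{Par}\,\varepsilon\subseteq\mathit{Par}$ is finite, nonempty and closed under products. It is therefore a subgroup.

Fix a length $l$. For $X,Y\in\Sigma^l$, write $X\approx Y$ if $(e\,h(X)\,e,\ e'h(Y)\,e')\in G$. If $X\approx Y$, $X'\approx Y$ and $X'\approx Y'$, then $X\approx Y'$. To see this, multiply the first pair by the inverse of the second, and then by the third.

Let $X\approx Y$ and $\delta,\delta'\in D^l$. Taking $X'=Y-\delta$ and $Y'=X'+\delta'$, we obtain $X\approx Y+(\delta'-\delta)$. Since $m\ge2$, every unit vector of $\mathbb Z_3^{ml}$ has the form $\delta'-\delta$: take $\delta'$ to be all ones, and obtain $\delta$ by changing one entry to zero. Starting from any $Y$ such that $X,Y$ are parallel, we conclude that $X\approx Y$ for all $Y\in\Sigma^l$. This proves the inclusion.

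*Step 2: the words.* Define $\tau_a=(w_ae')^N$. By (1), $e'\tau_c=e'$ for every $c$. Given $a,b,d$, put
$$\alpha=(w_a,w_{a+d}),\qquad\tau=(\tau_a,\tau_{a+d}),\qquad\beta=(e\tau_b,e'),\qquad\xi=\tau\beta^{N-1}\varepsilon .$$
For every $c$ we have $\varepsilon(\tau_b,\tau_c)=\beta$. Taking $c=b$ shows that $\beta\in\mathit{Eq}$. All components of $\tau$ and $\beta$ lie in $\mathbb Me'$, so (1) gives $\tau\beta^N=\tau$. Hence
$$\xi\,(\tau_b,\tau_c)=\tau\quad\text{for every }c.$$
It remains to realize $\xi$ by parallel words. We have $\tau=(\alpha(e',e'))^N\in\alpha\,\mathit{Eq}$, and $\alpha=\alpha(\varepsilon\alpha)^N\in\alpha\varepsilon\,\mathit{Eq}$. By Step 1,
$$\xi\in\alpha\,\varepsilon\,\mathit{Eq}\,\varepsilon\subseteq\alpha\,\mathit{Par}.$$
Thus $\xi=(h(X),h(Y))$ for parallel words beginning with $W+a$ and $W+(a+d)$. They have at least $|\Sigma|\ge3$ blocks. ∎

### 5.3. Small automata miss a handover

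We can now prove the key lemma. It places no bound on the size or nesting depth of the expression.

**Lemma 5.3.** Fix any coding. If all automata in a positive expression $\theta$ have at most $k<(3/2)^m$ states, then $\theta$ does not detect handovers.

*Proof.* We may assume $k\ge1$. List the non-atomic subexpressions as $\theta_1,\dots,\theta_r$, each before its proper subexpressions. Let $\mathcal A_j$ be the outermost automaton of $\theta_j$. For a word $w$, let $\operatorname{Acc}_j(w,i)$ be the set of states from which $\mathcal A_j$ accepts its argument word starting at position $i$. By monotonicity, this set can only grow when $w$ grows.

*The monoid.* Consider the following conditions on a word $u\in\Sigma^*$:

- a given subexpression holds at a given position $i<m$ of $\langle u0^\omega\rangle$;
- a given state belongs to $\operatorname{Acc}_j(\langle u0^\omega\rangle,0)$.

Each is a monadic second-order property of the track $u0^\omega$, and so defines a regular set of words $u$. Let $h$ be a morphism onto a finite monoid that recognizes all these sets. Apply Lemma 5.2, and fix one pair $X,Y$ for each triple $(a,b,d)$.

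Define $S_j(a)=\operatorname{Acc}_j(\langle u0^\omega\rangle,0)$, for any $u$ with $h(u)=\tau_a$. By Lemma 5.1, choose $a_j$ such that
$$S_j(a_j)\subseteq\bigcup_{d\in D}S_j(a_j+d).\tag{2}$$

*The tracks.* Put $R=rk$. Let $b_1,\dots,b_R$ consist of $k$ copies of $a_1$, then $k$ copies of $a_2$, and so on. Put $b_{R+1}=b_{R+2}=0^m$. Given $d_1,\dots,d_{R+1}\in D$, to be chosen below, let $X_\nu,Y_\nu$ be the pair fixed for $(b_\nu,b_{\nu+1},d_\nu)$. Choose $u$ with $h(u)=\tau_{0^m}$, and put
$$x=0^{3m}X_1\cdots X_{R+1}\,u\,0^\omega,\qquad y=1^{3m}Y_1\cdots Y_{R+1}\,u\,0^\omega .$$
Let $t_\nu$ be the position where $X_\nu$ and $Y_\nu$ start, and let $t=t_{R+1}$. Then $(x,y,t)$ is a handover.

Backward induction gives $h(X_\nu\cdots X_{R+1}u)=\tau_{b_\nu}$ and $h(Y_\nu\cdots Y_{R+1}u)=\tau_{b_\nu+d_\nu}$. The suffix of a log depends only on the corresponding suffix of the track. Therefore, whatever the choice of the $d_\nu$,
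$$\operatorname{Acc}_j(\langle x\rangle,t_\nu)=S_j(b_\nu),\qquad\operatorname{Acc}_j(\langle y\rangle,t_\nu)=S_j(b_\nu+d_\nu).\tag{3}$$

*The offsets.* Fix $j$, and consider its group of indices $\nu=(j-1)k+1,\dots,jk$. If $\nu$ is not the last of these, then $b_\nu=b_{\nu+1}=a_j$. By the choice of $h$, the argument word of $\mathcal A_j$ along $X_\nu$ in $\langle x\rangle$ is determined by $X_\nu$ and $\tau_{a_j}$. For fixed $j$, it thus depends on $d_\nu$ alone.

By (3), from each state of $S_j(a_j)$ there is a run over this finite word that ends in $S_j(a_j)$. Fix one such run for each state and each value of $d_\nu$. We call these the *reference runs*.

Enumerate $S_j(a_j)$ as $q_1,\dots,q_{k'}$, where $k'\le k$. Choose the offsets of the group from left to right. To choose the $i$th, for $i\le k'$, start in $q_i$ and follow the reference runs through the first $i-1$ segments of the group. This leads to a state $q\in S_j(a_j)$ that depends only on offsets already chosen. Using (2), choose the $i$th offset $d$ so that $q\in S_j(a_j+d)$. Choose all remaining offsets arbitrarily.

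Write $T_j=t_{(j-1)k+1}$, so that $0<T_1<\dots<T_{r+1}=t$. By (3), we have arranged the following:

$(\dagger)$ From every state in $\operatorname{Acc}_j(\langle x\rangle,T_j)$, the automaton $\mathcal A_j$ has a run over its argument word on $\langle x\rangle$, from position $T_j$ to some position $i'<T_{j+1}$, that ends in $\operatorname{Acc}_j(\langle y\rangle,i')$.

*Switching tracks.* Let $w=\langle x,y,t\rangle$. Every proposition true in $\langle x\rangle$ at a position below $t$ is true there in $w$. We prove, for $j=r,\dots,1$, that if $\theta_j$ holds in $\langle x\rangle$ at a position $i<T_j$, then it holds in $w$ at $i$.

Follow an accepting run of $\mathcal A_j$ on $\langle x\rangle$ from $i$ to $T_j$. Continue by $(\dagger)$ to a state $q\in\operatorname{Acc}_j(\langle y\rangle,i')$, with $i'<T_{j+1}$. Each argument of $\theta_j$ is a proposition or some $\theta_{j'}$ with $j'>j$. By induction, whenever an argument holds in $\langle x\rangle$ below $T_{j+1}$, it holds at the same position in $w$. As $\mathcal A_j$ is monotone, our finite run is also a run on $w$.

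Since $\langle y\rangle\le w$, we have $q\in\operatorname{Acc}_j(w,i')$. The run therefore extends to an accepting one, which completes the induction.

In particular, if $\theta$ holds on $\langle x\rangle$, then it holds on $\langle x,y,t\rangle$. ∎

### 5.4. The limits of the translation

The main results follow. Recall that $L$ is finite and distributive, and that all its elements are available as constants.

**Theorem 5.4.** The following are equivalent.

1. $L$ is Boolean.
2. Some finite set of translatable finite-state connectives generates all translatable formulas of mv-ATL$^*_\to$.
3. Some such set generates all translatable formulas of mv-ATL$_\to$.

*Proof.* Proposition 3.5 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 3 holds and $L$ is not Boolean. Choose $k$ such that all connectives in the set have $k$ states, and $m\ge2$ with $(3/2)^m>k$. By Proposition 4.3 and Theorem 3.2, the lift of $\chi_m$ is a translatable formula of mv-ATL$_\to$. By Lemma 3.6, some positive expression with automata of at most $k$ states detects handovers. This contradicts Lemma 5.3. ∎

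**Theorem 5.5.** Let $L$ be non-Boolean. There is $c>0$, depending on $L$, with the following property. For every sufficiently large $s$, some translatable formula of mv-ATL$^*_\to$ of size at most $s$ is not generated by translatable connectives with $2^{cs}$ states. On the other hand, every translatable formula of size $s$ is generated by one translatable connective with $2^{O(s)}$ states.

*Proof.* By Proposition 4.4 and Theorem 3.2, the lift of $\mathrm A\gamma_m$ has size at most $Cm$, where $C$ depends only on $L$. By Lemmas 3.6 and 5.3, connectives with fewer than $(3/2)^m$ states do not generate it. Take $m=\lfloor s/C\rfloor$. For the upper bound, use the formula itself as a connective, as in Section 3.2. ∎

In particular, suppose that the hard formula of Theorem 5.5 is built from the standard connectives and connectives defined by translatable formulas. Then one of the defining formulas has size $\Omega(s)$, however large the whole expression is.

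The same examples give a statement about classical logics.

**Corollary 5.6.** For every finite set of monotone two-valued finite-state connectives, there are a monotone CTL formula and a monotone LTL formula that it does not generate. In particular, the monotone CTL formula $\chi_3$ is not equivalent to any ATL\* formula built from propositions with the standard connectives alone.

*Proof.* Let $\mathcal A$ be an automaton for a monotone connective. By $(\star)$, $\mathcal A^\uparrow$ accepts the same ultimately periodic words as $\mathcal A$. So every expression over the given set agrees on these words with a positive expression whose automata have a bounded number of states. Apply Lemma 5.3 with $m$ large enough, using $\chi_m$ and $\gamma_m$. For the last assertion, the standard connectives have three states, and $3<(3/2)^3$. ∎

## 6. Conclusions

Over a finite distributive lattice with named values, the threshold translation of [11] applies, up to equivalence, exactly to the formulas given by coherent families of classical specifications. If the lattice is Boolean, adding the complement to the implication-free language captures all of them. Otherwise, no finite set of translatable finite-state connectives does. In the worst case, the largest connective needs a definition whose size is within a constant factor of the size of the whole formula.

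Three questions remain open. Our tight bound counts distinct subformulas and uses the starred logic, and we do not know whether it also holds for formula length or within mv-ATL$_\to$. Our lifts use the constants of a fixed lattice, so they do not settle which constant-free formulas are translatable over all finite distributive lattices at once. Finally, it would be useful to know whether one can decide if a given finite set of connectives generates a given formula of mv-ATL$_\to$.
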